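# MINIMAX CERTIFICATE LOSS FOR FINITE NORMALIZATION INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy certificate under the marginal sensitivity model can weaken when inverse weights are normalized only within groups of histories. A recent theorem expresses this loss, for a given grouping and one sensitivity radius, as an excess pinball risk. We determine how small the loss can be made. For bounded rewards, every set of radii and every number $K$ of groups, an explicit spacing formula gives the worst-case relative loss of the best grouping up to universal constants. The loss is asymptotic to $1/(2K)$ at one radius. It has order $K^{-1/m}$ at $m$ fixed radii, $1/\log^2K$ on a bounded interval of radii, and $1/\log K$ over all radii. On a bounded interval, $d$ real-valued balancing features have optimal loss of order $d^{-2}$, so grouping needs exponentially more constraints. We also extend the exact loss identity and its zero-loss criterion to every linear family of normalization constraints, without uniform overlap.

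## 1 INTRODUCTION

Under unobserved confounding, a policy can be certified by minimizing its inverse-weighted value over all weights that a sensitivity model allows (Tan, 2006; Kallus & Zhou, 2018). The sharp bound normalizes the weights at each history $H$. A simpler program normalizes them only at each value of an *interface* $Z=\phi(H)$.

Anonymous (2027, Theorem 1) identifies the cost of this simplification. Under uniform overlap, it is the excess weighted pinball risk of the best threshold depending only on $Z$. It vanishes exactly when some such threshold is a conditional reward quantile almost everywhere.

That theorem evaluates one given interface at one radius. It does not say whether a good interface of a given size exists, and its zero-loss condition fails for every finite interface when the quantile is unique and continuously distributed. Moreover, a sensitivity analysis usually reports a range of radii, and each radius involves a different quantile. We ask how much an optimally chosen $K$-cell interface must lose when it serves a whole set of radii.

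Our contributions are:

- **Minimax loss for every set of radii.** Our main result gives matching upper and lower bounds whose constants depend on neither the set nor $K$ (Theorem 2). It needs no smoothness, density or dimension assumption.
- **Exact loss for every linear normalization.** We extend the earlier identity and criterion from interfaces to arbitrary linear constraint families and remove uniform overlap. For interfaces, we give a formula with no optimization over thresholds (Theorem 1).
- **An exponential cost of grouping.** Loss $\varepsilon$ on a bounded interval of radii takes $\Theta(\varepsilon^{-1/2})$ balancing features but $\exp\{\Theta(\varepsilon^{-1/2})\}$ cells (Theorem 3 and Corollary 1).

## 2 RELATED WORK

Dorn & Guo (2023) obtain sharp marginal-sensitivity bounds by balancing a conditional quantile. Tan (2024, Propositions 1–2) represents the sharp bound and its finite-feature relaxations through weighted quantile regression. Ishikawa et al. (2026) bound the specification error of kernel relaxations and give conditions for it to vanish. The closest work is Anonymous (2027), whose fixed-reference formulation we adopt. For probabilities of causation, Deja (2026) characterizes the narrowest bounds available from $K$ strata under a given law.

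Finite summaries are also studied for fixed decision problems (Whitmeyer, 2026), and exponents of the form $K^{-1/m}$ are classical in vector quantization (Graf & Luschgy, 2000). Bronshtein's (1976) entropy bound for convex functions, applied to integrated distribution functions, yields the $1/\log^2K$ upper rate on a fixed bounded interval. Theorem 2 needs a finer count, because a constant factor in $\log K$ would change the exponent at finitely many radii.

Several proof ideas are borrowed. Our interface formula uses the threshold decomposition of quantile scores (Ehm et al., 2016). A pairwise losslessness test for ordered convex decisions appears in *Information Loss in Bayesian Decision Problems* (2026). Our anchor selection adapts Ruppert's (1995) local-feature-size argument from mesh refinement. The lower bounds follow Shannon's (1959) rate–distortion method, and the feature bound is related to the rigidity of independent variables (Malykhin, 2024). The one-radius constant uses a randomly shifted grid, as in the coarse-pricing analysis of Jin & Li (2026).

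## 3 MODEL AND NORMALIZATION FAMILIES

We observe a standard-Borel history $H$, an action $A\in\{0,1\}$ and a reward $R$. The target policy always treats. Write $\pi(h)=P(A=1\mid H=h)$, and let $F_h$ denote both the law of $R$ given $H=h,A=1$ and its distribution function. We assume only

$$0<\pi(H)<1\ \text{a.s.},\qquad \mathbb E\int |r|\,F_H(dr)<\infty. \tag{1}$$

Uniform overlap and $\mathbb E|R|<\infty$ imply (1). Let $p_0=P(A=0)$, let $\nu$ be the law of $H$ given $A=0$, and let $\mathbb E_0$ average over $H\sim\nu$. The measure $\nu$ has the same null sets as the law of $H$.

At radius $\lambda\ge1$, the marginal sensitivity model allows the inverse weights

$$w(h,r)=1+\frac{1-\pi(h)}{\pi(h)}\,v(h,r),\qquad \lambda^{-1}\le v\le\lambda. \tag{2}$$

A *normalization family* is a linear space $G\subseteq L^1(\nu)$ containing the constants. It imposes

$$\mathbb E[a(H)(Aw-1)]=0\qquad\text{for all }a\in G. \tag{3}$$

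An interface is a measurable map $Z=\phi(H)$ into a standard-Borel space. Its family consists of the integrable functions of $Z$, and (3) becomes $\mathbb E(Aw\mid Z)=1$. We mark this case by the subscript $\phi$. Other families describe feature balancing, kernel constraints, or normalization on several summaries at once.

We index both endpoints by a *signed log-radius* $x\in\mathbb R$, with

$$\lambda=e^{|x|},\qquad \tau_x=\frac1{1+e^{-x}},\qquad \kappa(x)=\frac{\lambda-1}{\lambda+1}.$$

Let $V_G(x)$ be the infimum of $\mathbb E(ARw)$ under (2)–(3) when $x\le0$, and the supremum when $x>0$. The choice $G=L^1(\nu)$ gives the sharp endpoint $V_H(x)$ (Dorn & Guo, 2023; Tan, 2024). Subtracting the factual value from both bounds leaves the loss $|V_H-V_G|$ unchanged.

## 4 EXACT LOSS FOR ARBITRARY NORMALIZATIONS

For a law $F$ with finite mean, define the *regret* of a threshold $a$ by

$$\Delta_x(F,a)=\frac{\int_{-\infty}^a\{F(t)-\tau_x\}_+\,dt+\int_a^\infty\{\tau_x-F(t)\}_+\,dt}{\tau_x(1-\tau_x)}. \tag{4}$$

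The numerator is the excess pinball risk at level $\tau_x$. For $F=F_h$, it vanishes exactly on $Q_x(h)=\{t:F_h(t-)\le\tau_x\le F_h(t)\}$. The *relative loss* of $G$ is

$$\mathcal L_G(x)=\inf_{a\in G}\mathbb E_0\,\Delta_x(F_H,a(H)). \tag{5}$$

**Theorem 1 (Exact loss for linear normalization families).** *Assume (1), and let $x\ne0$.*

*(i) For every family $G$, the value $V_G(x)$ is attained and*
$$|V_H(x)-V_G(x)|=p_0\,\kappa(x)\,\mathcal L_G(x).$$

*(ii) The loss is zero if and only if the $L^1(\nu)$-closure of $G$ contains a function $a$ with $a(H)\in Q_x(H)$ a.s.*

*(iii) For an interface, the infimum in (5) is attained. With $\tau=\tau_x$,*
$$\mathcal L_\phi(x)=\frac1{\tau(1-\tau)}\,\mathbb E_0\!\int\min\Big\{\mathbb E_0[(F_H(t)-\tau)_+\mid Z],\ \mathbb E_0[(\tau-F_H(t))_+\mid Z]\Big\}\,dt. \tag{6}$$
*This is zero if and only if $Q_x(H)\cap Q_x(H')\neq\varnothing$ a.s., where $H,H'$ are conditionally independent copies given $Z$ under $\nu$.*

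For interfaces, $x<0$ and uniform overlap, this recovers the identity, attainment and zero-loss criterion of Anonymous (2027, Theorem 1). Appendix A.1 gives the proof.

**Scale of the relative loss.** Suppose rewards lie in $[0,1]$, and let $\bar r=\mathbb E_0\int r\,F_H(dr)$. The constant thresholds $0$ and $1$ have pinball risks $\tau\bar r$ and $(1-\tau)(1-\bar r)$. The smaller is at most $\tau(1-\tau)$, so

$$0\le\mathcal L_G(x)\le1. \tag{7}$$

A single cell attains the upper bound when $R=H$ and $\nu=\mathrm{Bernoulli}(1-\tau)$. Thus $\mathcal L_G(x)$ is the loss as a fraction of the largest possible loss at that radius.

## 5 MINIMAX NORMALIZATION LOSS

### 5.1 Optimal interfaces and consequences

Let $S\subseteq\mathbb R$ be any nonempty set of signed log-radii. Define

$$\mathsf C_K(S)=\sup_P\ \inf_{\phi:\ \text{at most }K\text{ values}}\ \sup_{x\in S}\mathcal L_\phi(x),$$

where $P$ ranges over laws satisfying (1) with rewards in $[0,1]$. The interface may depend on $P$. It is shared across $S$, but its thresholds are optimized separately at each radius.

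For a finite set $T$ and $x\in T$, let $g_T(x)=\min\{1,\operatorname{dist}(x,T\setminus\{x\})\}$, which equals $1$ for a singleton. The *spacing functional* is

$$\Psi_K(S)=\sup_{m\ge1}\ \sup_{T\subseteq S,\ |T|=m}\ \frac1m\Big(\frac1K\prod_{x\in T}g_T(x)\Big)^{1/m}. \tag{8}$$

**Theorem 2 (Minimax loss for every set of radii).** *For every nonempty $S\subseteq\mathbb R$ and every integer $K\ge1$,*

$$\frac1{17}\,\Psi_K(S)\ \le\ \mathsf C_K(S)\ \le\ 3\cdot10^6\,\Psi_K(S). \tag{9}$$

*The lower bound holds with any prescribed constant propensity.*

**Spacing interpretation.** A set of $m$ radii can probe $m$ independent reward atoms, each moving in a window of width $1/m$. Misplacing the atom probed at $x$ costs about $g_T(x)$ per unit distance. Loss $\varepsilon$ therefore takes about $\prod_x g_T(x)/(m\varepsilon)$ cells, and solving for $\varepsilon$ gives (8). The upper bound shows that no law is harder than these by more than a constant factor. Appendices A.2–A.3 prove the two directions.

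Write $\asymp$ for equality up to constant factors. Let $\delta_m(S)$ be the supremum of $\min_{x\in T}g_T(x)$ over $m$-point sets $T\subseteq S$, with $\delta_m(S)=0$ if $|S|<m$.

**Corollary 1 (Rates).** *Put $b=1+\log K$.*

*(a) For every $x$ and $K\ge2$, $\ \dfrac1{2K}\le\mathsf C_K(\{x\})\le\dfrac1{2K-2}$.*

*(b) If $|S|=m$, then $\mathsf C_K(S)\asymp K^{-1/m}$, with constants depending on $S$.*

*(c) If $S$ is an interval of length $\ell\in(0,\infty]$, then, with universal constants,*
$$\mathsf C_K(S)\asymp\frac1K+\min\Big\{\frac1b,\frac{\ell}{b^2}\Big\}. \tag{10}$$

*(d) If $\delta_m(S)\asymp m^{-1/\alpha}$ for some $\alpha>0$, then $\mathsf C_K(S)\asymp b^{-1-1/\alpha}$, with constants depending on $S$.*

*(e) Fix $p_0$ and $1<\Lambda<\infty$. The minimax absolute loss of the lower certificate over $1\le\lambda\le\Lambda$ has the order of $p_0(\Lambda-1)/(\Lambda+1)$ times the right side of (10), with $\ell=\log\Lambda$. Over all $\lambda\ge1$, it has order $p_0/b$. The constants are universal.*

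### 5.2 Cells versus balancing features

Define $\mathsf B_d(S)$ like $\mathsf C_K(S)$, but minimize over families $G=\operatorname{span}\{1,f_1,\dots,f_d\}$ with arbitrary $f_j\in L^1(\nu)$.

**Theorem 3 (Optimal feature balancing).** *For every nonempty $S$ and integer $d\ge1$,*

$$\mathsf B_d(S)\ge\frac{\delta_{20d}(S)}{720\,d},\qquad \mathsf B_{2d}(S)\le\frac{2\,\delta_{d+1}(S)}d.$$

*In particular, for an interval of length $\ell\in(0,\infty]$ and $d\ge2$, $\mathsf B_d(S)\asymp\min\{1/d,\ell/d^2\}$ with universal constants.*

Table 1 compares the two approaches. Its zero entries follow from balancing the quantiles themselves, as in Dorn & Guo (2023).

*Table 1: Order of the minimax relative loss.*

| Radii served | $K$ cells | $d$ features |
|---|---|---|
| One radius | $1/K$ | $0$ |
| $m$ fixed radii | $K^{-1/m}$ | $0$ if $d\ge m$ |
| Fixed bounded interval | $1/\log^2K$ | $1/d^2$ |
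| All radii | $1/\log K$ | $1/d$ |

The bounded-interval lower bounds also hold for regular reward densities.

**Proposition 1 (Regular rewards).** *Suppose $\{\tau_x:x\in S\}$ contains an interval of length $\gamma>0$. Let $m=\lceil5(1+\log K)\rceil$ for $K$ cells, or $m=20d$ for $d$ features. There is a law with finitely many histories, constant propensity, and reward densities on $[0,1]$ between $1/2$ and $3/2$, under which every such normalization has $\sup_{x\in S}\mathcal L_G(x)\ge\gamma^2/(72m^2)$.*

## 6 CONCLUSION

The spacing of the sensitivity radii determines the worst-case loss of the best finite interface. About $1/(2\varepsilon)$ cells give relative loss $\varepsilon$ at one radius, whereas a single interface for an interval of radii may need exponentially many. Rebuilding the interface at each radius, or balancing a few quantile features, avoids this cost.

These results concern population loss, and estimation error must be added to them. The constants in (9) are not optimized, and we determine a sharp leading constant only at one radius.

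## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Section 3 states the model, and Appendix A proves all results.

## A PROOFS

### A.1 Regret estimates and duality

Let $q_F(x)=\inf\{t:F(t)\ge\tau_x\}$, and write $q_h=q_{F_h}$. This function is nondecreasing in $x$ and measurable in $h$. Since $F(t)\ge\tau_x$ exactly when $t\ge q_F(x)$,

$$\tau_x(1-\tau_x)\,\Delta_x(F,a)=\int_{q_F(x)}^a\{F(t)-\tau_x\}\,dt. \tag{11}$$

For $\rho_\tau(y)=y\{\tau-\mathbf 1(y<0)\}$, the convex risk $a\mapsto\int\rho_\tau(r-a)F(dr)$ has derivative $F(a)-\tau$ almost everywhere. Hence (11) is its excess over its minimum.

The derivative of $\tau_x$ is $\tau_x(1-\tau_x)$. The logarithm of this derivative is 1-Lipschitz, so integration gives

$$1-e^{-s}\le\frac{|\tau_{x\pm s}-\tau_x|}{\tau_x(1-\tau_x)}\le e^s-1\qquad(s\ge0). \tag{12}$$

With $q=q_F$, bounding the integrand in (11) gives

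$$\Delta_x(F,a)\le(e^s-1)\,|a-q(x)|\qquad\text{if }q(x-s)\le a\le q(x+s), \tag{13}$$

$$\Delta_x(F,a)\le\begin{cases}(1+e^{x})\{q(x)-a\},&a\le q(x),\\(1+e^{-x})\{a-q(x)\},&a\ge q(x).\end{cases} \tag{14}$$

The first bound uses (12), and the second uses only $0\le F\le1$.

*Proof of Theorem 1.* Put $\tau=\tau_x$, $c=\min(\tau,1-\tau)$ and $n(h)=\int|r|F_h(dr)$. By (1), $n\in L^1(\nu)$. Markov's inequality gives $|q_h(x)|\le n(h)/c$, so the quantile is also in $L^1(\nu)$.

(i) Let $M(dh,dr)=\nu(dh)F_h(dr)$ and $\mu=\mathbb E\int rF_H(dr)$. Substituting (2) gives

$$\mathbb E(ARw)=\mu+p_0\mathbb E_M[R(v-1)],\qquad \mathbb E[a(H)(Aw-1)]=p_0\mathbb E_M[a(H)(v-1)].$$

All these integrals converge absolutely. The box $\mathcal V=\{v\in L^\infty(M):\lambda^{-1}\le v\le\lambda\}$ is convex and weak-\* compact. Both displayed functionals are weak-\* continuous, and $v=1$ is feasible. The optimum is therefore attained.

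For $x<0$, linearity of $G$ gives

$$V_G(x)=\mu+p_0\min_{v\in\mathcal V}\sup_{a\in G}\mathbb E_M[(R-a(H))(v-1)].$$

Sion's (1958) theorem exchanges the minimum and supremum of a separately continuous, separately affine function on two convex sets when the minimizing set is compact. Pointwise, $\min_v y(v-1)=-(\lambda-\lambda^{-1})\rho_\tau(y)$. Thus

$$V_G(x)=\mu-p_0(\lambda-\lambda^{-1})\inf_{a\in G}\mathbb E_M\rho_\tau(R-a(H)).$$

For $x>0$, we have $\max_v y(v-1)=(\lambda-\lambda^{-1})\rho_\tau(y)$, and the same formula holds with the second term added to $\mu$. When $G=L^1(\nu)$, the infimum is attained at $q_H(x)$. Subtract this case and use $(\lambda-\lambda^{-1})\tau(1-\tau)=\kappa(x)$.

(ii) The functional $J(a)=\mathbb E_0\Delta_x(F_H,a(H))$ is convex and Lipschitz on $L^1(\nu)$. Its continuity gives sufficiency.

Conversely, choose $a_j\in G$ with $\sum_jJ(a_j)<\infty$. The pinball risk at $a$ is at least $c\{|a|-n(h)\}$, and its minimum is at most $n(h)$. Hence

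$$c\,|a_j(h)|\le2n(h)+\sum_i\Delta_x(F_h,a_i(h)).$$

The right side is integrable. A sequence dominated in $L^1$ has a weakly convergent subsequence, by the Dunford–Pettis theorem. Its limit $a$ lies in the norm closure of $G$, since $G$ is convex. Weak lower semicontinuity gives $J(a)=0$, so $a(H)\in Q_x(H)$ a.s.

(iii) Fix a regular conditional law of $H$ given $Z=z$ under $\nu$. Let $\alpha_z(t)$ and $\beta_z(t)$ be the two conditional expectations in (6). Then $\alpha_z-\beta_z=\bar F_z-\tau$, where $\bar F_z=\mathbb E_0[F_H\mid Z=z]$. By Tonelli's theorem,

$$\tau(1-\tau)\,\mathbb E_0[\Delta_x(F_H,a)\mid Z=z]=\int_{-\infty}^a\alpha_z+\int_a^\infty\beta_z\ \ge\ \int\min(\alpha_z,\beta_z).$$

Equality holds at $a(z)=q_{\bar F_z}(x)$. This threshold is measurable, and it is integrable by the same Markov bound. This proves attainment and (6).

If the loss is zero, then $a(Z)\in Q_x(H)\cap Q_x(H')$ a.s. If it is positive, then for a positive-measure set of $z$, some $t$ has $\alpha_z(t)>0$ and $\beta_z(t)>0$. Given such a $z$, the event $F_H(t)>\tau>F_{H'}(t)$ has positive probability. On it, $Q_x(H)\subseteq(-\infty,t]$ and $Q_x(H')\subseteq(t,\infty)$ are disjoint. □

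### A.2 Lower bound in Theorem 2

**A hard family.** Fix $T=\{x_1<\dots<x_m\}\subseteq S$, and write $g_j=g_T(x_j)$. Set $b_0=0$, $b_m=1$, and $b_j=\tau_{(x_j+x_{j+1})/2}$ for $0<j<m$. For $u\in[0,1]^m$, let $F_u$ put mass $b_j-b_{j-1}$ at

$$y_j(u)=(j-1+u_j)/m,\qquad j=1,\dots,m.$$

These locations are nondecreasing in $j$. Therefore $F_u(t)\le b_{j-1}\le\tau_{x_j-g_j/2}$ for $t<y_j$, and $F_u(t)\ge b_j\ge\tau_{x_j+g_j/2}$ for $t\ge y_j$. Since $1-e^{-g/2}\ge g/3$ on $[0,1]$, (4) and (12) give

$$\Delta_{x_j}(F_u,a)\ge\tfrac13g_j\,|a-y_j(u)|\qquad(a\in\mathbb R). \tag{15}$$

**The cost of $K$ cells.** Let $H=U$ be uniform on $[0,1]^m$, with constant propensity and treated reward law $F_U$. Take any $K$-cell interface, and let $a_j(Z)$ be its optimal threshold at $x_j$. Put

$$c_j(z)=ma_j(z)-j+1,\qquad W=\sum_jg_j|U_j-c_j(Z)|.$$

By (15), $\mathbb EW\le3m^2\max_j\mathcal L_\phi(x_j)$. For $\theta>0$, Jensen's inequality and summation over cells give

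$$e^{-\theta\mathbb EW}\le\mathbb Ee^{-\theta W}\le\sum_z\prod_j\int_{\mathbb R}e^{-\theta g_j|u-c_j(z)|}\,du\le K\prod_j\frac2{\theta g_j}.$$

Choose $\theta=2e(K/\prod_jg_j)^{1/m}$. The right side becomes $e^{-m}$, so $\mathbb EW\ge m/\theta$. Hence

$$\max_j\mathcal L_\phi(x_j)\ge\frac1{6e\,m}\Big(\frac1K\prod_jg_j\Big)^{1/m}.$$

Take the supremum over $T$ and use $6e<17$. □

### A.3 Upper bound in Theorem 2

We use two constructions. The first adapts to the history law and serves all radii. The second gives one list of threshold curves that works for every reward law.

**Lemma 1 (An interface for all radii).** *For every law with rewards in $[0,1]$ and every integer $k\ge1$, some interface with at most $8^k$ cells has $\mathcal L_\phi(x)\le4/k$ for all $x\in\mathbb R$.*

*Proof.* For $u\in[0,1]$, let $\operatorname{bin}(u)=\min(\lfloor ku\rfloor,k-1)$. The function $\bar q(x)=\mathbb E_0q_H(x)$ is nondecreasing. The nonempty level sets $J_i$ of $\operatorname{bin}(\bar q)$ thus partition $\mathbb R$ into at most $k$ intervals, listed from left to right.

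Put $q_i^-(h)=\inf_{x\in J_i}q_h(x)$ and $q_i^+(h)=\sup_{x\in J_i}q_h(x)$. These are monotone limits along fixed sequences in $J_i$. They are therefore measurable, and bounded convergence gives

$$\mathbb E_0(q_i^+-q_i^-)\le1/k. \tag{16}$$

Let $\phi(h)$ record the bins of $q_1^-(h)\le q_1^+(h)\le q_2^-(h)\le\cdots$. This nondecreasing sequence has a fixed length of at most $2k$, so it has at most $\binom{3k-1}{2k}\le8^k$ possible values.

For $x\in J_i$, use the threshold $\operatorname{bin}(q_i^-)/k$ if $x\le0$, and $\{\operatorname{bin}(q_i^+)+1\}/k$ if $x>0$. By (14), its regret is at most $2(q_i^+-q_i^-+1/k)$. Now apply (16). □

**Lemma 2 (A universal list of threshold curves).** *Let $S$ be nonempty and compact, and suppose $\varepsilon:=2\cdot10^5\,\Psi_K(S)<1$. Suppose also that every subset of $S$ with mutual distances at least $1$ has at most $1/\varepsilon$ points. Then there is a list of at most $K$ functions $a:S\to\mathbb R$ such that, for every law $F$ on $[0,1]$, some listed function satisfies*

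$$\Delta_y(F,a(y))\le14\varepsilon\qquad\text{for all }y\in S. \tag{17}$$

*Proof.* Note that $\varepsilon>0$, because $\Psi_K(S)\ge1/K$. We construct a curve for each $F$, and then count the curves that can arise. Write $q=q_F$.

**Step 1: a local scale.** Define

$$D(x,s)=q(x+s)-q(x-s),\qquad \sigma(x)=\sup\{s\in(0,1]:sD(x,s)\le\varepsilon\}.$$

Since $D\le1$, we have $\varepsilon\le\sigma\le1$. Since $sD(x,s)$ is nondecreasing in $s$,

$$|q(y)-q(x)|\le\varepsilon/\sigma(x)\quad\text{if }|y-x|<\sigma(x), \tag{18}$$

$$D(x,2\sigma(x))>\varepsilon/\{2\sigma(x)\}\quad\text{if }\sigma(x)<1. \tag{19}$$

The function $\sigma$ is 1-Lipschitz. Indeed, if $|x-y|<s<\sigma(x)$, then $D(y,s-|x-y|)\le D(x,s)$, and so $\sigma(y)\ge s-|x-y|$.

**Step 2: anchors with a short description.** Start with the anchor $\min S$ and the gap $(\min S,\infty)$. In a gap $(\alpha,\beta)$, call a point $y\in S\cap(\alpha,\beta)$ *exposed* if

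$$\min(y-\alpha,\beta-y)>\sigma(y)/4.$$

Let $c=(\alpha+\beta)/2$, which may be infinite. The *candidates* of the gap are

$$x^-=\max\{S\cap(\alpha,c]\},\qquad x^+=\min\{S\cap[c,\beta)\},$$

whenever these sets are nonempty. They depend only on $S$ and the gap, and not on $F$.

If some $y$ is exposed, then a candidate is exposed. For $y\le c$, we have $y\le x^-\le c$ and

$$\sigma(x^-)/4\le\sigma(y)/4+(x^--y)<x^--\alpha=\min(x^--\alpha,\beta-x^-).$$

The case $y>c$ is symmetric.

Whenever a gap has an exposed point, add an exposed candidate as an anchor and process the two resulting gaps. Each new anchor is farther than $\varepsilon/4$ from all earlier ones, so the process stops. Its output $T$ has three properties.

- *Separation.* Distinct anchors satisfy $|x-x'|>\sigma(x)/5$. This is immediate if $x$ was added later. Otherwise, $|x-x'|>\sigma(x')/4\ge\{\sigma(x)-|x-x'|\}/4$. In particular, $g_T(x)\ge\sigma(x)/5$.
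- *Coverage.* If $x$ is an anchor nearest to $y\in S$, then $|y-x|\le\sigma(y)/4$. The Lipschitz property gives $|y-x|\le\sigma(x)/3$.
- *Description.* As $F$ varies, at most $8^{m-1}$ sets $T$ of size $m$ arise. The set is determined by the binary tree of its $m-1$ insertions and a sign at each node identifying the candidate. There are at most $4^{m-1}$ such trees and $2^{m-1}$ sign choices.

**Step 3: a bound on reciprocal spacings.** We claim that

$$\sum_{x\in T}\frac{\varepsilon}{g_T(x)}\le5\sum_{x\in T}\frac{\varepsilon}{\sigma(x)}\le1625. \tag{20}$$

The first inequality is separation. For the second, consider first the anchors with $\sigma=1$. They are more than $1/5$ apart, so taking every fifth one splits them into five sets with mutual distances at least $1$. There are thus at most $5/\varepsilon$ of them, and they contribute at most $5$ to $\sum\varepsilon/\sigma$.

Scan the other anchors in order of nondecreasing $\sigma$. Keep $z$ if the open interval $(z-2\sigma(z),z+2\sigma(z))$ misses the intervals already kept. The increments of $q$ over the kept intervals sum to at most $1$. By (19),

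$$\sum_{z\text{ kept}}\varepsilon/\sigma(z)\le2.$$

Every scanned anchor $x$ can be charged to a kept $z$, possibly itself, with $\sigma(z)\le\sigma(x)$ and $|x-z|<4\sigma(x)$. Fix $z$ and $j\ge0$, and consider the anchors charged to $z$ with $2^j\sigma(z)\le\sigma(x)<2^{j+1}\sigma(z)$. They lie in an open interval of length $16\cdot2^j\sigma(z)$ and are more than $2^j\sigma(z)/5$ apart. There are therefore at most $80$ of them.

Summing over $j$, the anchors charged to $z$ contribute at most $160\varepsilon/\sigma(z)$. Hence $\sum_T\varepsilon/\sigma\le5+320$, which proves (20).

**Step 4: rounding.** For $x\in T$, set

$$\eta_x=\frac{\varepsilon}{10\,g_T(x)}\le\frac{\varepsilon}{2\sigma(x)}.$$

This mesh depends on $F$ only through $T$. Choose $a_x\in\eta_x\mathbb Z$ with $|a_x-q(x)|\le\eta_x$, as follows.

- If $\sigma(x)<1$, choose it in $[q(x-2\sigma(x)),q(x+2\sigma(x))]$. This is possible because the interval contains $q(x)$ and is longer than $\eta_x$, by (19).
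- If $\sigma(x)=1$, round down when $x\le0$ and up when $x>0$.

Define $a(y)=a_x$, where $x$ is the anchor nearest to $y$ and ties go left. Write $\sigma=\sigma(x)$. Coverage and (18) give $|a_x-q(y)|\le3\varepsilon/(2\sigma)$.

If $\sigma<1$, then $q(y-7\sigma/3)\le a_x\le q(y+7\sigma/3)$. By (13) and convexity of the exponential,

$$\Delta_y(F,a_x)\le(e^{7\sigma/3}-1)\frac{3\varepsilon}{2\sigma}\le\tfrac32(e^{7/3}-1)\varepsilon<14\varepsilon.$$

Suppose next that $\sigma=1$ and $x\le0$, so that $y\le1/3$. If $a_x\le q(y)$, then (14) bounds the regret by $\frac32(1+e^{1/3})\varepsilon$. Otherwise $q(y)<a_x\le q(x)\le q(y+1/3)$, and (13) bounds it by $\frac32(e^{1/3}-1)\varepsilon$. The case $x>0$ is symmetric. This proves (17).

**Step 5: counting.** Fix a set $T$ of size $m$ that arises from some $F$. It satisfies $\sum_T\varepsilon/g_T\le1625$.

The sequence $(\lfloor mq(x)\rfloor)_{x\in T}$ is nondecreasing with values in $\{0,\dots,m\}$, so it has at most $\binom{2m}m\le4^m$ possibilities. Given this sequence, $a_x$ lies in a known interval of length $1/m+2\eta_x$. It thus has at most $3+10g_T(x)/(m\varepsilon)$ possible values. The number of curves with anchor set $T$ is at most

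$$4^m\prod_{x\in T}\frac{g_T(x)}{m\varepsilon}\ \prod_{x\in T}\Big(10+\frac{3m\varepsilon}{g_T(x)}\Big).$$

By (8), the first product is at most $K\{\Psi_K(S)/\varepsilon\}^m$. By the arithmetic–geometric mean inequality, the second is at most $(10+3\cdot1625)^m\le5000^m$. The whole expression is therefore at most $K\,10^{-m}$. Summing over anchor sets leaves at most

$$\sum_{m\ge1}8^{m-1}K\,10^{-m}=K/2$$

curves. □

*Proof of the upper bound in Theorem 2.* Replacing $S$ by its closure preserves $\Psi_K$ and cannot decrease $\mathsf C_K$. Assume that $S$ is closed, and put $\varepsilon=2\cdot10^5\Psi_K(S)$. It suffices to show $\mathsf C_K(S)\le14\varepsilon$. By (7), we may assume $\varepsilon<1$. Let $k=\lceil1/\varepsilon\rceil\le2/\varepsilon$.

Suppose $S$ contains $k$ points with mutual distances at least $1$. Then $\Psi_K(S)\ge K^{-1/k}/k$, so

$$K^{1/k}\ge\frac1{k\Psi_K(S)}\ge10^5>8.$$

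Lemma 1 gives loss at most $4/k\le4\varepsilon$.

Otherwise $S$ is compact and Lemma 2 applies, because $k-1<1/\varepsilon$. Let $\phi(h)$ be the index of the first listed curve satisfying (17) for $F_h$. For a fixed curve, (4) shows that (17) defines a closed set of distribution functions in $L^1[0,1]$. Since $h\mapsto F_h$ is measurable, so is $\phi$. Using each cell's curve as its threshold gives $\mathcal L_\phi(y)\le14\varepsilon$ for every $y\in S$. □

### A.4 Evaluating the rates

*Proof of Corollary 1.* (a) Put $\tau=\tau_x$ and $\eta=1/(K-1)$. For $\xi$ uniform on $[0,1]$, consider the grid $a_i=(i+\xi)\eta$, $i\in\mathbb Z$. Assign threshold $a_i$ to the histories with

$$q_h(x)\in[a_i-\tau\eta,\ a_i+(1-\tau)\eta).$$

Exactly $K$ of these intervals meet $[0,1]$. For each $h$, the quantile minus its assigned threshold is uniform on $[-\tau\eta,(1-\tau)\eta)$. The bound (14) therefore has mean $\eta/2$. Some shift achieves loss at most $\eta/2$.

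For the lower bound, take $H$ uniform on $[0,1]$, constant propensity and $R=H$. A given threshold has regret at most $u$ on a set of histories of length at most $u$. With $K$ thresholds, the mean regret is at least $\int_0^\infty(1-Ku)_+\,du=1/(2K)$.

(b) Every term of (8) is at most $K^{-1/m}$, and $T=S$ gives a fixed positive multiple of this.

(c) Singletons contribute $1/K$ to (8). If $|T|=m\ge2$, each $g_T(x)$ is at most an adjacent gap, so $\sum_Tg_T\le2\ell$. The geometric mean of the spacings is then at most $\min(1,2\ell/m)$. The term for $T$ is at most

$$e\cdot e^{-b/m}\min\{1/m,\,2\ell/m^2\}\le\min\{1/b,\,3\ell/b^2\},$$

using $ue^{-u}\le1/e$ and $u^2e^{-u}\le4/e^2$. Conversely, take $m=\lceil b\rceil\le2b$ points with common spacing $\min(1,\ell/m)$. Since $K^{-1/m}\ge1/e$, their term is at least $\min\{1/b,\ell/b^2\}/(4e)$.

(d) Choosing $m=\lceil b\rceil$ nearly optimally separated points gives the lower bound. For the upper bound, consider the $j$ points of $T$ with the largest values of $g_T$. They show that the $j$th largest value is at most $\delta_j(S)$. The geometric mean of the spacings is thus $O((m!)^{-1/(\alpha m)})=O(m^{-1/\alpha})$. Finally, $\sup_m m^{-1-1/\alpha}e^{-b/m}=O(b^{-1-1/\alpha})$.

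(e) By Theorem 1, the absolute loss is $p_0\tanh(|x|/2)\mathcal L_\phi(x)$. Applying (c) to $[-\ell,0]$ gives the upper bound. For the lower bound, use propensity $1-p_0$ and the interval $[-\ell,-\ell/2]$, on which $\tanh(|x|/2)\ge\frac12\tanh(\ell/2)$. For all radii, use $(-\infty,0]$ and $(-\infty,-1]$, respectively. □

### A.5 Balancing features and regular rewards

**Lemma 3 (Recovering independent bits).** *Let $H=U$ be uniform on $\{0,1\}^m$. Let $G$ be either the family of an interface with $K\le e^{m/5}$ cells, or the span of the constant and $d$ features with $m=20d$. For any $a_1,\dots,a_m\in G$ and constants $t_1,\dots,t_m$, some $j$ satisfies*
$$P\big(\mathbf 1\{a_j(U)>t_j\}\ne U_j\big)\ge1/6.$$

*Proof.* Let $\widehat U$ be the vector of these indicators. We first show that it takes at most $e^{m/5}$ values. This is immediate for an interface.

For features, we use the argument of Wenocur & Dudley (1981). The vector $y=(a_j(U)-t_j)_j$ lies in an affine space of dimension at most $d$. Any $d+1$ of its coordinates therefore obey a fixed nontrivial relation $\sum_j\beta_jy_j=c$. After a change of sign, either $c<0$, or $c=0$ and some $\beta_j>0$. In both cases the pattern "$y_j>0$ exactly when $\beta_j>0$" is impossible.

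Sauer's (1972) lemma states that a subset of $\{0,1\}^m$ omitting a pattern on every $d+1$ coordinates has at most $\sum_{i\le d}\binom mi$ elements. Here this is at most $(em/d)^d=(20e)^d\le e^{m/5}$.

Let $W$ be the Hamming distance between $U$ and $\widehat U$. Jensen's inequality and summation over the values of $\widehat U$ give

$$3^{-\mathbb EW}\le\mathbb E\,3^{-W}\le e^{m/5}(2/3)^m.$$

Hence $\mathbb EW\ge m\{\log(3/2)-1/5\}/\log3>m/6$. □

*Proof of Theorem 3.* For the lower bound, take any $T\subseteq S$ with $m=20d$ points; if none exists, the bound is zero. Use the laws $F_u$ of Appendix A.2, with $U$ uniform on $\{0,1\}^m$ and constant propensity. Put $t_j=(j-1/2)/m$. Whenever $\mathbf 1\{a_j>t_j\}\ne U_j$, we have $|a_j-y_j(U)|\ge1/(2m)$. Lemma 3 and (15) give

$$\max_j\mathcal L_G(x_j)\ge\frac{\min_jg_j}{36m}.$$

Take the supremum over $T$.

For the upper bound, we may again assume that $S$ is closed. Take the intervals $J_i$ from Lemma 1 with $k=d$. If $\delta_{d+1}(S)=1$, use the at most $2d$ features $q_i^\pm$. At $x\in J_i$, choose $q_i^-$ if $x\le0$ and $q_i^+$ otherwise. By (14) and (16), the loss is at most $2/d$.

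Otherwise $S$ is compact. Fix $\delta$ with $\delta_{d+1}(S)<\delta<1$. Set $z_1=\min S$ and $z_{j+1}=\min\{S\cap[z_j+\delta,\infty)\}$ for as long as this set is nonempty. At most $d$ points arise, and the disjoint intervals $[z_j,z_j+\delta)$ cover $S$. Their common refinement with the $J_i$ splits $S$ into at most $2d-1$ parts.

Choose one point $z$ in each part, and use $q_h(z)$ as a feature. For $x$ in the same part, (13) and (16) give

$$\mathbb E_0\Delta_x(F_H,q_H(z))\le(e^\delta-1)/d\le2\delta/d.$$

Let $\delta$ decrease to $\delta_{d+1}(S)$. For an interval, $\delta_m(S)=\min\{1,\ell/(m-1)\}$ when $m\ge2$. The last claim follows because $\mathsf B_d$ is nonincreasing in $d$. □

*Proof of Proposition 1.* Split the given interval of levels into $m$ blocks of length $s=\gamma/m$, with midpoints $t_j=\tau_{x_j}$, where $x_j\in S$. Let $H=U$ be uniform on $\{0,1\}^m$, with constant propensity and

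$$F_U(t)=t+\sum_j(\tfrac12-U_j)\,(s/2-|t-t_j|)_+,\qquad 0\le t\le1.$$

The density lies in $[1/2,3/2]$. If $U_j=1$, then $F_U(t_j)=t_j-s/4$, and the slope on the right half of the block is $3/2$. For $a\le t_j$, the numerator of (4) at $x_j$ is therefore at least the triangle area $s^2/48$. The same bound holds by symmetry when $U_j=0$ and $a>t_j$.

Since $t_j(1-t_j)\le1/4$, the regret is at least $s^2/12$ whenever $\mathbf 1\{a>t_j\}\ne U_j$. Lemma 3 gives $\max_j\mathcal L_G(x_j)\ge s^2/72$. □
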